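# Coalescence and homeostatic speed set the onset of bursting in fully connected branching networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cultured neural networks burst, whereas cortex *in vivo* fires continuously. Zierenberg, Wilting and Priesemann attributed this difference to external input acting through homeostatic plasticity. They estimated that bursts set in when the input fraction $h/r^*$ falls below the ratio $\Delta t/\tau'$ of propagation time to homeostatic time. We determine the onset rigorously for the fully connected version of their model, with bounded synaptic strengths and a local rule at each of $N$ neurons. We consider the stationary state as $N\to\infty$ with a bounded mean number of spikes per time step, and define bursting by a peak in the limiting avalanche-size density. For slow homeostasis, $\tau'/\Delta t\gg\sqrt N$ with $\ln(\tau'/\Delta t)\ll N^{1/3}$, the peak appears at $h/r^*=(\Delta t/\tau')/\ln[\tau'/(\Delta t\sqrt N)]$. For fast homeostasis, $1\ll\tau'/\Delta t\ll\sqrt N$, it appears at $h/r^*=\kappa_c(\Delta t/N\tau')^{1/3}$, where numerically $\kappa_c\approx0.18$. For inputs on the scale of either threshold, we obtain the avalanche-size distribution in closed form. We also show that under slow homeostasis the network becomes supercritical at the much larger input $h/r^*=(2\pi N)^{-1/2}$, without developing a peak. Loss of the mean-field solution and onset of bursting are then two separate transitions.

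## I. Introduction

Dissociated cortical cultures alternate between near silence and network-wide bursts [2]. Cortical activity *in vivo* instead resembles a slightly subcritical branching process [3]. Zierenberg, Wilting and Priesemann [1] obtained both behaviors from one model, in which each neuron scales its incoming synapses to maintain a target rate $r^*$ under an input rate $h$. Their mean-field solution gives the branching parameter $m=1-h/r^*$. At weak input their simulations burst, and a comparison of timescales led them to place the transition at $h/r^*\approx\Delta t/\tau'$. The position of this transition determines how much stimulation should remove the bursts from a culture.

Related feedback mechanisms make networks hover around a critical point and produce an excess of very large avalanches [4–8]. These effects have been studied mainly by simulation and by stability analysis of mean-field equations. Explicit avalanche laws are available when the couplings are fixed [9,10] or treated as frozen [11]. To our knowledge, neither the onset of the burst peak nor its shape has been derived for the model of Ref. [1]. The difficulty is that a burst changes the couplings that sustain it.

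Probability theory supplies several ingredients. A single near-critical outbreak is described by Brownian motion with parabolic drift if it depletes a resource [12,13], and by an Ornstein–Uhlenbeck process if it is limited by saturation [14]. The excursion law in the first case is explicit [15], and a moving critical window appears for the multiplicative coalescent with deletion [16]. Reflected Brownian motion whose drift grows with its local time was introduced by Knight [17]. Banerjee, Burdzy and Duarte [18] found its stationary law under a constant restoring force.

Here we analyze the stationary state of the fully connected network, with depletion, saturation and recovery all present. Under the scaling assumptions of Sec. IV, we reach three conclusions. (1) For slow homeostasis, the estimate of Ref. [1] locates the burst peak up to an explicit logarithmic factor. (2) For fast homeostasis, it is replaced by a cube-root law that depends on network size. (3) Slowing homeostasis does not restore the mean-field solution at inputs of order $N^{-1/2}$.

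## II. Observations to be explained

Three signatures of bursting are used together in Ref. [1]. The avalanche-size distribution has a peak at large sizes, both in recordings from cultures and in simulations. The simulated branching parameter exceeds one on average. It also traces a saw-tooth in time, rising during pauses and falling during bursts.

We take the peak as the definition of bursting, because it can be read from spike data. We will find that it need not appear at the same input as $m>1$.

## III. Model

### A. Branching network

Neuron $j\in\{1,\dots,N\}$ has a state $s_{j,t}\in\{0,1\}$ and incoming synapses of strength $g_{j,t}/N$. We call $g_{j,t}$ its gain. The population activity and the branching parameter are
$$A_t=\sum_j s_{j,t},\qquad m_t=\frac1N\sum_j g_{j,t}.$$
The network is fully connected, without self-connections. Given the present state, neurons fire independently in the next step with probabilities
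$$p_j=1-e^{-h\Delta t}\,(1-g_{j,t}/N)^{A_t-s_{j,t}}.\tag{1}$$
A neuron activated by several spikes fires only once. This loss is called coalescence [19].

### B. Homeostatic plasticity

Each gain responds only to the spikes of its own neuron:
$$g_{j,t+1}=\operatorname{clip}_{[0,G]}\big[g_{j,t}+\eta\,(r^*\Delta t-s_{j,t+1})\big],\qquad \eta=\Delta t/\tau'.\tag{2}$$
This is the rule of Ref. [1], with $\tau'=\tau_{\rm hp}/N$ and two conventions. Gains are updated with the spikes just emitted, and they are capped at a fixed $G\ge2$. The value of $G$ does not enter any limit below.

The chain has a compact state space and a continuous transition kernel. Stationary laws therefore exist, and every limit point of its time-averaged distributions is stationary. **All results hold for every choice of stationary laws.**

### C. Observables and scales

We write
$$\delta=h/r^*,\qquad R=Nr^*\Delta t,\qquad a=Nh\Delta t=\delta R.$$
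These are the input fraction, the target number of spikes per step, and the input per step. All parameters are positive and may depend on $N$. An avalanche is a maximal run of steps with $A_t>0$. Its size $S$ is its number of spikes, and $P(S>\cdot)$ gives each avalanche equal weight.

For a small scale $\ell$, specified in each theorem, set
$$x=\ell A,\quad \mu=\frac{m-1}{\ell},\quad \kappa=\frac\delta\ell,\quad \theta=\frac{\eta}{N\ell^3},\quad c=\frac1{2N\ell^2}.\tag{3}$$
Thus $\kappa$, $\theta$ and $c$ measure input, homeostasis and coalescence.

We denote the stationary law by $P$, with expectation $E$. The law seen by a typical spike is $\tilde P$, with $\tilde E[\,\cdot\,]=E[A_0\,\cdot\,]/EA$. Under $\tilde P$ we define *spike time* by
$$\sigma_0=-U\ell^2A_0,\qquad \sigma_{t+1}=\sigma_t+\ell^2A_t,$$
where $U$ is independent and uniform on $[0,1]$. Assigning the state at step $t$ to $[\sigma_t,\sigma_{t+1})$ gives a process that is stationary in $\sigma$.

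## IV. Results

### A. Beyond the mean-field solution

Near criticality, the network reduces to two variables:
$$dX=(\mu-cX)\,d\sigma+dW+dL,\qquad d\mu=\theta\Big(\frac{dL}{\kappa}-d\sigma\Big),\qquad X\,dL=a\,d\sigma.\tag{4}$$
Here $X\ge0$, $W$ is a Brownian motion, and $L$ is continuous and nondecreasing with $L(0)=0$. The process $L$ is the accumulated input. For $a=0$ it reflects $X$ at zero.

**Theorem 1 (critical window).** *Let $N\to\infty$ with $\eta\to0$, with $\eta\sqrt N$ converging in $[0,\infty]$, and with $a$ converging in $[0,\infty)$. Put*
$$\ell=\max\{(\eta/N)^{1/3},N^{-1/2}\},$$
*and let $\delta=\kappa\ell$ with $\kappa>0$ fixed. In (4), use the limiting values of $\theta,c,a$.*

*(a) Under $\tilde P$, the process $(x,\mu)$ in spike time converges in law to a stationary solution of (4), with marginal law $\Pi$. The law of $\mu$ has the same limit under $P$. If $\theta>0$, then $\Pi$ is the unique invariant law of (4).*

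*(b) If $R$ is bounded, then $\ell^{-1}P(S>s/\ell^2)\to f_D(s)/\kappa$ at every continuity point $s>0$ of $f_D$. Here $f_D$ is the nonincreasing density of the first zero $D$ of the stationary process $X$.*

*(c) If $\eta\sqrt N\to0$, then $\sqrt N(m-1)$ converges in probability to a constant $\mu^*>-\kappa$. Under $\Pi$, $X$ has density proportional to $x^{2a}e^{2\mu^*x-x^2/2}$, and $\mu^*$ is the unique value for which $\Pi(X)/2-\mu^*=\kappa$. In particular,*
$$\mu^*>0\iff\kappa<\frac{\Gamma(a+1)}{\sqrt2\,\Gamma(a+\frac12)}.\tag{5}$$
*If also $R$ is bounded, the limiting avalanche-size density $-f_D'/\kappa$ is decreasing for every $\kappa$.*

The proof is in Appendices A–C. For bounded $R$ we have $a\to0$, and (5) reads $h/r^*<(2\pi N)^{-1/2}$. At such inputs, homeostasis must hold $m$ above one to replace the spikes lost to coalescence. This happens however slow the homeostasis is, and it produces no peak.

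### B. Bursting regime: slow homeostasis

The peak appears at a much weaker input.

**Theorem 2 (onset under slow homeostasis).** *Let $N\to\infty$ with $R$ bounded, and suppose that*
$$\Lambda=\ln\frac1{\eta\sqrt N}\to\infty,\qquad \Lambda^3/N\to0,\qquad \delta=\frac{\beta\eta}{\Lambda}$$
*for a fixed $\beta>0$. Put $\ell=\sqrt{\Lambda/2N}$ and $Z_\beta=\int_0^\infty e^{-\beta(y+y^2/2)}dy$.*

*(a) Under both $P$ and $\tilde P$, the variable $\mu=(m-1)/\ell$ converges in law to the density proportional to $e^{-\beta\mu^2/2}\,\mathbf 1\{\mu>1\}$.*

*(b) For every $y>0$,*
$$P\Big(S>y\,\frac{N\ell}{\eta}\Big)\sim\frac{2\ell}{\beta Z_\beta}\,e^{-\beta(y+y^2/2)}.\tag{6}$$
*Avalanches on the scale $N\ell/\eta$ contain all but a vanishing fraction of the spikes.*

*(c) The limiting size density is proportional to $(1+y)e^{-\beta(y+y^2/2)}$. It has a peak in $(0,\infty)$ if and only if $\beta<1$, located at $y=\beta^{-1/2}-1$.*

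The onset is therefore
$$\boxed{\ \frac h{r^*}=\frac{\Delta t/\tau'}{\ln\!\big[\tau'/(\Delta t\sqrt N)\big]}\ }\tag{7}$$

The proof is in Appendix D, and its mechanism is the saw-tooth of Sec. II. Above criticality, coalescence stabilizes a metastable active state, as in a logistic epidemic [20]. This state lasts for a spike time of roughly $e^{\mu^2\Lambda}$, while homeostasis needs roughly $e^\Lambda$ to change $\mu$. A burst thus ends when $\mu$ reaches $1$, with the network still supercritical.

During the following pause, $\mu$ rises until an input spike ignites the next burst. Ignition has hazard $\beta\mu\,d\mu$. A preferred burst size emerges when this hazard has time to grow appreciably before ignition.

### C. Bursting regime: fast homeostasis

For fast homeostasis, the gains adjust before coalescence matters. Let $\mathcal B$ be the area under a normalized Brownian excursion, and let
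$$\Psi(t)=Ee^{t\mathcal B}=1+\sqrt{\pi/8}\;t+\tfrac5{24}t^2+\cdots.$$
The coefficients are Wright's constants [21].

**Theorem 3 (onset under fast homeostasis).** *Let $N\to\infty$ with $\eta\to0$, $\eta\sqrt N\to\infty$ and $R$ bounded. Put $\ell=(\eta/N)^{1/3}$, and let $\delta=\kappa\ell$ with $\kappa>0$ fixed. Then $\ell^{-1}P(S>s/\ell^2)\to\int_s^\infty p_\kappa$ for every $s>0$, where*
$$p_\kappa(s)=\frac{\Psi(s^{3/2})}{\sqrt{2\pi s^3\,(1+s/2\kappa)}}\exp\Big(-\frac{\kappa^2s}2-\frac{\kappa s^2}4-\frac{s^3}{24}\Big).\tag{8}$$
*There is a constant $\kappa_c\in(0,\infty)$ such that $p_\kappa$ has a peak for $\kappa<\kappa_c$ and is decreasing for $\kappa\ge\kappa_c$.*

The proof is in Appendix E. The onset is now
$$\boxed{\ \frac h{r^*}=\kappa_c\Big(\frac{\Delta t}{N\tau'}\Big)^{1/3}\ }\tag{9}$$
which in this regime is of smaller order than $\Delta t/\tau'$. Summing the series for $\Psi$ gives $\kappa_c\approx0.18$. This value is a numerical evaluation and is not used in any proof.

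For small $\kappa$, Eq. (8) has three ranges. It follows the critical law $s^{-3/2}$ for $s\ll\kappa$ and steepens to $s^{-2}$ for $\kappa\ll s\ll1$. It then rises to a peak of shape $se^{-\kappa s^2/4}$.

### D. Distributions of spiking activity

Under fast homeostasis, the stationary state is explicit even when input keeps arriving during avalanches.

**Theorem 4 (stationary state).** *In the setting of Theorem 1, let $\eta\sqrt N\to\infty$. Under $\Pi$, the variables $X$ and $\mu$ are independent, with joint density proportional to*
$$x^{2a}e^{-2\kappa x}\;e^{-\kappa(\mu+\kappa)^2}.\tag{10}$$
*If $a>0$, then under $P$ the activity $\ell A$ converges to a Gamma law with shape $2a$ and rate $2\kappa$.*

For $a=0$, the invariant law (10) is a rescaling of that in Ref. [18]. Appendix B proves it for all $a\ge0$ by time reversal.

In the original units, the limiting law of $m$ is Gaussian with mean $1-h/r^*$ and variance $r^*\Delta t/(2Nh\tau')$. The activity has density proportional to $A^{2Nh\Delta t-1}e^{-2(h/r^*)A}$. This is a power law with an exponential cutoff, and it does not depend on the homeostatic timescale.

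### E. Comparison with published simulations

The simulations in Ref. [1] that approximate a fully connected network use $N=10^4$, $\eta=10^{-2}$ and $R=10$. At these values the three scales $\eta$, $N^{-1/2}$ and $(\eta/N)^{1/3}$ all equal $10^{-2}$. Those runs lie in the crossover $\eta\sqrt N=1$ and cannot distinguish the scales. Varying $N$ at fixed $\tau'$ would separate them. We report no new simulations.

## V. Discussion

The results support the central proposal of Ref. [1]: in a homeostatic network, weak sustained input removes the burst peak. The required input depends on whether $\tau'/\Delta t$ is larger or smaller than $\sqrt N$. If it is larger, bursts are metastable active states whose lifetime is set by homeostasis. If it is smaller, they are outbreaks that exhaust the gains supporting them.

For slow homeostasis, the theorems also separate two properties that are often identified. The network becomes supercritical at the input (5), but acquires a preferred burst size only at the much smaller input (7). A decreasing avalanche-size density therefore does not imply $m<1$.

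We have not treated sparse or spatial networks, inhibition, or subsampling. Our limits require a vanishing firing probability per neuron and step, and they concern inputs on the scales stated in the theorems. In the crossover where $\eta\sqrt N$ has a finite positive limit, Theorem 1 identifies the stationary state, but we have no formula for its burst threshold.

## Appendix A: Estimates in the stationary state

Throughout, $K$ denotes constants independent of $N$, and inequalities hold for large $N$. A subscript $1$ marks the next step, and $\Delta$ denotes a one-step increment. Every bounded function of the state has mean increment zero.

### 1. One step

Let
$$M=\sum_jp_j,\qquad C=mA+a-M,\qquad V=\frac1N\sum_j(g_j-m)^2.$$
For bounded $a$,
$$C=\frac{(m^2+V)A^2}{2N}+O\Big(\frac{A+a}N+\frac{A^3}{N^2}\Big),\tag{A1}$$
$$C\ge\frac{m^2A(A-1)}{2(1+G)N},\tag{A2}$$
$$M\ge N(1-e^{-a/N})+e^{-a/N}\,\frac{(m-G/N)A}{1+GA/N}.\tag{A3}$$
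Equation (A1) is the Taylor expansion of (1). Equation (A3) follows from $1-e^{-y}\ge y/(1+y)$. For (A2), use $p_j\le a/N+1-(1-y)^A$ with $y=g_j/N$, together with
$$Ay-1+(1-y)^A=y\sum_{i<A}[1-(1-y)^i]\ge\frac{y^2A(A-1)}{2(1+G)}.$$

Let $\eta B^{\rm lo}$ be the total gain added by clipping in one step, and $\eta B^{\rm hi}$ the total removed. Then
$$\Delta\mu=\theta\ell^2(R-A_1+B^{\rm lo}-B^{\rm hi}),\qquad 0\le B^{\rm hi}\le R,\quad 0\le B^{\rm lo}\le A_1.\tag{A4}$$
Only firing neurons with $g_j<\eta$ are clipped from below. Hence $E[B^{\rm lo}\mid\text{state}]\le a+\eta A$.

### 2. Uniform bounds

**Lemma 1.** *Suppose that $\ell,\eta\to0$, $\theta\le1$ and $c\le\frac12$. Suppose also that $\kappa$, $\theta/\kappa$, $\ell R$ and $c\ln(1/\kappa)$ are bounded above. Then there is a constant $\lambda>0$ such that:*

1. *$EA/R\to1$, $E[B^{\rm lo}+B^{\rm hi}]=o(R)$, and $\tilde EV\le K(\eta+1/N)$.*
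2. *$Ee^{\lambda\mu}+\tilde Ee^{\lambda\mu}+\tilde E|\mu|\le K$, $EC\le K\ell R$, and $\tilde E[m^2x]\le K/c$.*
3. *$Ef(\mu)-\tilde Ef(\mu)\to0$ for every bounded, continuous, increasing $f$.*
4. *In the setting of Theorem 1, $x$ is tight under $\tilde P$.*

The hypotheses hold in the settings of both Theorem 1 and Theorem 2. By items 2 and 3, the laws of $\mu$ under $P$ and $\tilde P$ are tight and have the same limit along any convergent subsequence.

*Proof.* **Upper tail of $\mu$.** Fix $\lambda\in(0,1]$ with $\lambda\theta\le\kappa/4$. Let $w(\mu)=e^{\lambda(\mu-u)_+}$, with a constant $u\ge2G$ chosen below. Put $b=\kappa\ell^2R/4\to0$. By (A4), $w(\mu_1)\le e^bw(\mu)$.

A primitive of $w$ is convex, so $E[w(\mu_1)\Delta\mu]\ge0$. By (A4), this gives $E[Aw]\le R\,Ew+2E[(a+\eta A)w]$. Therefore
$$E[Aw]\le2R\,Ew.\tag{A5}$$
Jensen's inequality, for the law weighted by $w$, now yields
$$E[we^{-x}]\ge e^{-2\ell R}Ew.\tag{A6}$$

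For $\mu\ge u$, independence and (A3) give
$$E[e^{-x_1}\mid\text{state}]\le e^{-(1-e^{-\ell})M}\le e^{-2b-\xi},\qquad \xi=x\,\frac{1+\ell(\mu-2G)}{1+GA/N}\ge\frac{x}{1+G}.$$
Since $A/N=2c\ell x$,
$$e^{-\xi}-e^{-x}\le(x-\xi)_+e^{-\xi}\le\ell^2A\,(2Gcx-u+2G)_+\,e^{-x/(1+G)}.$$
The factor multiplying $\ell^2A$ is at most $K\exp\{-(u-2G)/[2G(1+G)c]\}$. Because $c\le\frac12$ and $c\ln(1/\kappa)$ is bounded above, for any $\gamma>0$ a constant $u$ makes this factor at most $\gamma\kappa$.

Let $I=E[(w-1)e^{-x}]$. Stationarity, the bound $w(\mu_1)-1\le e^b(w-1)+2b$, and (A5) give
$$I\le e^{-b}I+8b\gamma\,Ew+2b.$$
Hence $E[we^{-x}]\le16\gamma Ew+5$. For small $\gamma$, comparison with (A6) gives $Ew\le K$. By (A5), $E[Aw]\le KR$.

**Spread of the gains.** We bound $V_1$ by the mean squared deviation from the old mean $m$. Clipping reduces this deviation, and we obtain
$$\frac N\eta\,\Delta V\le-2\sum_j(g_j-m)s_{j,1}+\eta(R+A_1)-2(G-m)B^{\rm hi}.$$
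Ignoring the exclusion of self-connections changes $p_j$ by at most $Gs_j/N$. After this change, $p_j$ is a common function of $g_j$ with slope at least $A/(KN)$. Thus
$$\sum_j(g_j-m)p_j\ge AV/K-G^2A/N.$$
Taking expectations gives
$$E[AV]+E[(G-m)B^{\rm hi}]\le K(\eta+1/N)R.$$
Since $P(m>3/2)\to0$ and $B^{\rm hi}\le R$, we have $EB^{\rm hi}=o(R)$. Also $EB^{\rm lo}\le a+\eta EA=o(R)$. Averaging (A4) gives $EA/R\to1$, which proves item 1.

**Remaining moments.** The identity $EM=EA$ reads
$$\ell E[A\mu]+a=EC\ge0.$$
With the upper-tail bound, it yields $\tilde E|\mu|\le K$ and $EC\le K\ell R$. Equation (A2) then gives $\tilde E[m^2x]\le K/c$. This proves item 2.

**Equality of the limits.** Convexity of a primitive of $f$ gives
$$E[f(\mu)\Delta\mu]\le0\le E[f(\mu_1)\Delta\mu].$$
Insert (A4), and use item 1 and $E|M-A|\le K\ell R$. The two inequalities give the two directions of item 3.

**Tightness of $x$.** In Theorem 1, for each $N$ either $c=\frac12$ or $\theta=1$. The first case is covered by item 2. In the second, stationarity of $xe^{\lambda\mu/2}$ and convexity give
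$$0\le\ell E[(\ell\mu A+a)e^{\lambda\mu/2}]+\tfrac\lambda2\ell^2E[x_1e^{\lambda\mu_1/2}(R-A_1+B^{\rm lo})].$$
Hence $E[x_1e^{\lambda\mu_1/2}(A_1-B^{\rm lo})]\le KR$. Since $0\le B^{\rm lo}\le A_1$, $EB^{\rm lo}=o(R)$, and $\mu$ is tight under $\tilde P$, so is $x$. ∎

### 3. From time steps to spike time

For a nonnegative stationary observable $\phi_t$, shifting the time origin gives the Palm identity
$$\tilde E\sum_{t:\,0<\sigma_t\le T}\phi_t=\frac{T\,E\phi}{\ell^2EA}.\tag{A7}$$

Let $D_N$ be the spike time of the first silent step under $\tilde P$. Avalanches start at rate $P(A=0)(1-e^{-a})$ per step. If $P(A=0)\to1$ and $a\to0$, the density of $D_N$ is therefore
$$(1+o(1))\,\frac\kappa\ell\,P(\ell^2S>s).\tag{A8}$$
These densities are nonincreasing. Weak convergence of $D_N$, or of a rescaling of it, thus implies convergence of the densities at every continuity point of the limit.

Finally, $P(A>0)=EA\cdot\tilde E[1/A]$. Hence $P(A=0)\to1$ whenever $R$ is bounded and $A\to\infty$ in $\tilde P$-probability.

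## Appendix B: The limiting process

### 1. Construction

For a continuous path $Y$ with $Y(0)\ge0$, we seek a continuous nondecreasing $L$ with
$$L(0)=0,\qquad X=Y+L\ge0,\qquad X\,dL=a\,d\sigma.$$
Solutions for two paths $Y$ and $\hat Y$ satisfy
$$\sup_{[0,T]}|L-\hat L|\le\sup_{[0,T]}|Y-\hat Y|.\tag{B1}$$
Indeed, wherever $L-\hat L$ exceeds the right side, we have $X>\hat X$. There $X\,dL=\hat X\,d\hat L\le X\,d\hat L$, so $L-\hat L$ cannot increase.

For $a=0$, Skorokhod's formula gives a solution. For $a>0$ and smooth $Y$ with $Y(0)>0$, solve $\dot X=\dot Y+a/X$, and extend to all $Y$ by (B1). Picard iteration then gives a unique adapted solution of (4) for every continuous $W$.

When $Y$ is a Brownian motion, $X$ is a Bessel process of dimension $1+2a$. In that case $L=a\int d\sigma/X$ for $a>0$, and $L$ is the reflecting local time for $a=0$ [24, Ch. XI].

### 2. Uniqueness of the invariant law for $\theta>0$

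We use asymptotic coupling [22]. It suffices to compare two ergodic invariant laws. For each, choose an initial point from which the empirical distributions converge to it almost surely.

Let $(X,\mu)$ start from the first point, and put $Z=X-\kappa\mu/\theta$. Then
$$dZ=(\mu+\kappa-cX)\,d\sigma+dW,\qquad X=X(0)+Z-Z(0)-\kappa\sigma+L.$$
With hats denoting the second initial point, define
$$\hat Z(\sigma)=Z(\sigma)+(\hat Z(0)-Z(0))(1-\sigma)_+.$$
Construct $\hat X$ from $\hat Z$ by the same reflection, and put $\hat\mu=\theta(\hat X-\hat Z)/\kappa$. This pair solves (4) with driving path $W+\int v\,d\sigma$. The drift $v$ is adapted and locally bounded, and $|v|\le K|X-\hat X|$ for $\sigma\ge1$.

Let $d=|X-\hat X|$. For $a>0$ and $\sigma\ge1$, the relation $X\,dL=a\,d\sigma$ gives
$$d(\sigma)\le d(1)\exp\Big(-a\int_1^\sigma(X+d(1))^{-2}\Big).$$
By ergodicity, this decays exponentially. For $a=0$, the gap closes once $L$ has increased by more than $d(1)$. This happens because $\mu$ returns to a compact set at arbitrarily late times, which forces $L\to\infty$.

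In both cases $\int_0^\infty v^2<\infty$ almost surely. The law of the new driving path is then absolutely continuous with respect to Wiener measure [23, Ch. 7]. The empirical distributions of $(\hat X,\hat\mu)$ therefore converge to the second invariant law. The two paths approach each other, so the laws coincide. ∎

### 3. Proof of Theorem 4

Here $c=0$ and $\theta=1$. By Theorem 1(a), the first claim follows once we show that (10) is invariant.

As a reference, let $X$ be the stationary solution of
$$dX=dW^0-\kappa\,d\sigma+dL,\qquad X\,dL=a\,d\sigma.$$
This diffusion is reversible, with density proportional to $x^{2a}e^{-2\kappa x}$. Give $\nu(0)$ Lebesgue measure, independently of $X$, and set $\nu=\nu(0)+L/\kappa-\sigma$. Increments of $L$ are functionals of $X$ that do not depend on the direction of time. The reference measure on $[0,T]$ is therefore invariant under
$$(X(\sigma),\nu(\sigma))\mapsto(X(T-\sigma),-\nu(T-\sigma)).\tag{B2}$$

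By Girsanov's theorem, the solution of (4) started from (10), with $\mu=\nu-\kappa$, has density proportional to
$$\exp\Big(-\kappa\nu(0)^2+\int_0^T\nu\,dW^0-\tfrac12\int_0^T\nu^2d\sigma\Big).$$
The Girsanov factor is a true martingale because, by (B1), $\nu$ grows at most linearly in $\sup|W^0|$ [25, Cor. 3.5.16]. Since $dW^0=dX-\kappa\,d\nu$, the exponent equals
$$-\tfrac\kappa2\big[\nu(0)^2+\nu(T)^2\big]+\int_0^T\nu\,dX-\tfrac12\int_0^T\nu^2d\sigma.$$
The middle integral is defined pathwise, because $\nu$ has bounded variation. All three terms are invariant under (B2).

Thus $(X(T),-\nu(T))$ has the initial law. That law is even in $\nu$, so it is invariant.

For the second claim, let $a>0$ and $f\in C_c(0,\infty)$. Then
$$Ef(x)=\ell EA\;\tilde E[f(x)/x]\to\frac a\kappa\,\Pi(f(X)/X).$$
The limit is the expectation of $f$ under the stated Gamma law, which has total mass one. ∎

## Appendix C: Proof of Theorem 1

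### 1. Convergence of paths

By Lemma 1, we may pass to a subsequence along which $(x_0,\mu_0)$ converges under $\tilde P$ to a law $\Pi$. Put
$$L_t=\ell at,\qquad W_t=\ell\sum_{i<t}(A_{i+1}-M_i).$$
Then, exactly,
$$x_t=x_0+\sum_{i<t}(\mu_i\Delta\sigma_i-\ell C_i)+W_t+L_t,\qquad x_i\,\Delta L_i=a\,\Delta\sigma_i.\tag{C1}$$

Consider the steps with $\sigma_t\le T$. By (A7) and Lemma 1, the quantities $L_t$, $\sum|\mu_i|\Delta\sigma_i$ and $\ell\sum C_i$ are bounded in probability. The sums $\sum V_i\Delta\sigma_i$ and $\ell^2\sum(B^{\rm lo}+B^{\rm hi})$ tend to zero in probability. Terms with $i=0$ are negligible by tightness.

The predictable variance of $W$ is at most $\ell^2\sum M_i$, which is bounded in probability. Hence so are $\max|W_t|$, then $\max x_t$ by (C1), and then $\max|\mu_t|$ by (A4). Equations (A1) and (A4) now give, uniformly over these steps,
$$\ell\sum_{i<t}C_i=c\sum_{i<t}x_i\Delta\sigma_i+o_P(1),\qquad \mu_t=\mu_0+\theta(L_t/\kappa-\sigma_t)+o_P(1).$$

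Since $\max_jp_j\to0$ and $\ell^2\sum|M_i-A_i|\to0$, the predictable variance of $W_t$ is $\sigma_t+o_P(1)$. The conditional fourth moments of its increments sum to at most $\ell^4\sum(M_i+3M_i^2)=o_P(1)$. By the martingale invariance principle [26], $W_t$ as a function of $\sigma_t$ converges in law, uniformly over all steps, to a Brownian motion independent of the initial point.

Consequently $Y=x-L$ is asymptotically equicontinuous in spike time. For steps $t<t'$ and any $\gamma>0$, splitting at the last step with $x<\gamma$, if there is one, gives
$$L_{t'}-L_t\le\gamma+\operatorname*{osc}_{[t,t']}Y+\frac a\gamma(\sigma_{t'}-\sigma_t)+\ell a.$$
So $L$ is asymptotically equicontinuous as well.

Every limit of (C1) therefore solves (4). It is stationary, so $\Pi$ is invariant. For $\theta>0$, Appendix B.2 identifies $\Pi$. Together with Lemma 1(3), this proves (a) in that case.

### 2. Identification of the limit for $\theta=0$

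Now $N\ell^2=1$, and $\mu$ is constant along each limiting path. Given $\mu$, the process $X$ is a stationary one-dimensional diffusion, with density proportional to $x^{2a}e^{2\mu x-x^2/2}$. It remains to determine $\mu$.

We first bound a second moment. We have
$$E[A_1^2\mid\text{state}]\le M^2+M,\qquad M^2\le(mA+a)^2-mAC.$$
Stationarity gives $E[mAC]\le K\,E[Ax\mu_+]+KR$. Apply (A2), Lemma 1(2), and the inequality $x\mu_+\le\gamma m^3x^2+\mu_+^2/\gamma$ with small $\gamma$. This yields $\tilde E[m^3x^2]\le K$.

For $f\in C_c^1(\mathbb R)$, Eq. (A4) and Lemma 1(2) give $|E[x_1\Delta f(\mu)]|\le K\theta\ell^2R$. Stationarity of $xf(\mu)$ therefore implies
$$E[(\ell\mu A+a-C)f(\mu)]=o(\ell R).$$
By (A1), $C/(\ell A)=x/2+o_P(1)$ under $\tilde P$, and $C/(\ell A)\le Kx$. The second-moment bound supplies uniform integrability on the support of $f$. Silent steps contribute only $O(a/N)$ to $EC$. Using Lemma 1(3), we obtain
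$$\Pi\big((\mu+\kappa-X/2)f(\mu)\big)=0.$$

Hence $k(\mu):=\Pi(X\mid\mu)/2-\mu$ equals $\kappa$ almost surely. Integration by parts shows that $k(\mu)=a\,\Pi(1/X\mid\mu)$ for $a>0$. For $a=0$, it is half the conditional density at zero. Both expressions are strictly decreasing in $\mu$.

So $\mu$ equals a unique constant $\mu^*$, and $\mu^*>-\kappa$ because $\Pi(X)>0$. Evaluating $k(0)$ gives (5). This completes (a) and the first part of (c).

### 3. Avalanches

Let $R$ be bounded, so that $a\to0$. The limit $X$ has quadratic variation $\sigma$, so it spends no time at zero. Thus $X(0)>0$ almost surely, and $P(A=0)\to1$ by Appendix A.3. The time $D$ is finite, because $L\to\infty$ for $\theta>0$ and $X$ is recurrent for $\theta=0$.

Realize the convergence of paths almost surely. It holds uniformly over all steps, including silent ones, so $\liminf D_N\ge D$.

By (A7), the steps with $A>0$ contribute $o_P(1)$ to $L$. The limiting $L$ increases immediately after $D$, by the strong Markov property and the oscillation of Brownian motion. For every $\gamma>0$, a silent step therefore occurs before $D+\gamma$ with probability tending to one. Hence $D_N\to D$ in probability, and (A8) proves (b).

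For $\theta=0$, the process $X$ is reversible. Its semigroup $T_s$ killed at zero is self-adjoint in $L^2(\Pi)$. By the spectral theorem, $P(D>s)=\langle1,T_s1\rangle$ is a mixture of decaying exponentials. Its second derivative $-f_D'$ is therefore decreasing. This completes (c). ∎

## Appendix D: Proof of Theorem 2

In this regime,
$$c=1/\Lambda,\qquad\theta=(2/\Lambda)^{3/2}e^{-\Lambda},\qquad\kappa=\beta\theta/2,\qquad\ell\Lambda\to0.$$
Lemma 1 applies. Pass to a subsequence along which $\mu$ has a limit law $\Pi$, common to $P$ and $\tilde P$. Under $P$ we have $x\to0$ in probability, because $Ex=\ell EA\to0$. Write $z=x/\Lambda$.

### 1. A balance equation

Let $\chi$ be the piecewise linear function of $V$ that equals $1$ for $V\le\sqrt\ell$ and $0$ for $V\ge2\sqrt\ell$. By Lemma 1(1), $\chi\to1$ in $\tilde P$-probability. Equation (2) gives
$$|\Delta V|\le K\theta\ell^3(R+A_1).\tag{D1}$$
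Hence $\Delta\chi=o(\theta\ell^2(R+A_1))$. Also $|\Delta\mu|\le\theta\Lambda\to0$.

Let $0\le\psi(x)\le1$, and let $f$ be smooth and bounded with bounded derivatives. Stationarity of $\psi(x)f(\mu)\chi$, with (A4) and Lemma 1(1), gives
$$\frac{E[f\chi\,\Delta\psi]}{\theta\ell^2R}+E[\psi f'\chi]-\tilde E[\psi f'\chi]=o(1).\tag{D2}$$
Taking $\psi=1$ and $f=\arctan$ shows that $E[f'(1-\chi)]\to0$. So $\chi\to1$ in $P$-probability as well.

We next expand one step. Uniformly for bounded $\mu$, $z\le8G$ and $V\le2\sqrt\ell$, the conditional moments satisfy
$$\begin{aligned}
E\,\Delta x&=\ell^2A\,(\mu-z+o(1))+\ell a\,(1+o(1)),\\
E(\Delta x)^2&=\ell^2(A+a)(1+o(1)),\\
E\,|\Delta x|^3e^{K|\Delta x|}&=o(\ell^2(A+a)).
\end{aligned}\tag{D3}$$
The first line is (A1). For the others, note that $\ell^2A\le K\ell\Lambda\to0$ and $\max_jp_j\to0$. Moreover, a sum of independent Bernoulli variables with mean $M\le\ell^{-2}$ satisfies
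$$E|A_1-M|^3e^{K\ell|A_1-M|}=O(M+M^{3/2}).$$

Now take $\psi(x)=e^{\Lambda\varphi(z)}$. Here $\varphi$ is smooth, nonincreasing and constant on $[2,\infty)$, with $\varphi(0)=0$, $\varphi'(0)<0$ and $\varphi(1)<-1$. Taylor's formula and (D3) give
$$E[\Delta\psi\mid\text{state}]=\psi\,\big\{\ell^2A\,[H+o(1)]+\ell a\,[\varphi'(z)+o(1)]\big\},\tag{D4}$$
where
$$H=\varphi'(z)\big(\mu-z+\tfrac12\varphi'(z)\big).$$

For all $z>1$, the drift of $\psi$ is $o(\theta)\ell^2A$. For $z\le8G$, this follows from $\psi\le e^{\Lambda\varphi(1)}=o(\theta)$. For $z>8G$, Eq. (A3) gives $M\ge4\Lambda/\ell$. Then $\psi$ changes only if $A_1<M/2$, which has probability at most $e^{-M/8}=o(\theta\ell)$.

Insert this into (D2), using $\ell a=\frac\beta2\theta\ell^2R$. For smooth $f\ge0$ with compact support,
$$\frac1\theta\,\tilde E\big[\psi f\chi\,(H+o(1));\,z\le1\big]=-\Pi(f')-\frac\beta2\varphi'(0)\,\Pi(f)+\tilde E[\psi f'\chi]+o(1).\tag{D5}$$

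### 2. The law above $\mu=1$

Let $u>1$, and let $f$ be supported in $(-\infty,u)$. Choose $\varphi=-2uz$ on $[0,1]$. Then $H=2u(u-\mu+z)$ is bounded below by a positive constant on the support of $f$.

The right side of (D5) is bounded, so $\tilde E[e^{-2ux}f\chi]\to0$. Since $u$ and $f$ are arbitrary,
$$x\to\infty\quad\text{in }\tilde P\text{-probability}.\tag{D6}$$
It follows that $\tilde E\psi\to0$ for every admissible $\varphi$. The left side of (D5) is nonnegative for the present choice, and so
$$\Pi(f')\le\beta u\,\Pi(f).\tag{D7}$$
Thus $e^{\beta u\mu}\Pi$ has a nonnegative distributional derivative on $(-\infty,u)$, and is given there by a nondecreasing function. In particular, $\Pi$ has no atoms.

Next let $f$ be supported in $(u,\infty)$, and choose
$$\varphi=z^2-2uz\quad\text{on }[0,1].\tag{D8}$$
Now $H=-2(u-z)(\mu-u)$ is bounded above by a negative constant. Equation (D5) gives
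$$\Pi(f')\ge\beta u\,\Pi(f).\tag{D9}$$

Applying (D7) and (D9) to increasingly fine partitions of unity yields $\Pi(f')=\beta\,\Pi(\mu f)$ for $f$ supported in $(1,\infty)$. On that interval, $\Pi$ therefore has density proportional to $e^{-\beta\mu^2/2}$.

### 3. No mass below $\mu=1$

Let $0<u<1$, and let $f\ge0$ be smooth with compact support in $(-\infty,u)$. Define the concave function
$$\Phi(x)=\int_0^x e^{\Lambda(u-y/\Lambda)_+^2}\,dy\le\Lambda e^{u^2\Lambda}+x.$$
It satisfies $\Phi'\ge1$, $\Phi''=-2(u-z)_+\Phi'$, and $|\Phi'''|\le K\Phi'$ almost everywhere. Also $\mu-z-(u-z)_+\le\mu-u$.

On the support of $f\chi$, there is consequently a constant $\gamma\in(0,1)$ with
$$E[\Delta\Phi\mid\text{state}]\le-\gamma\ell^2A+2\ell a\,e^{u^2\Lambda}.$$
For $z\le8G$ this follows from (D3). For $z>8G$, concavity bounds the drift by $\ell^2A\mu+\ell a-\ell C$, and (A2) gives $\ell C\ge4\ell^2A$.

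The increment of $f\chi$ is at most $K\theta\ell^2(R+A_1)$ in absolute value, and it vanishes unless $m_1=1+O(\ell)$. Stationarity of $\Phi f\chi$ and Lemma 1(2) therefore give
$$\gamma\,E[Af\chi]\le K\theta R\,e^{u^2\Lambda}+K\theta\,E\big[(\Lambda e^{u^2\Lambda}+m^2x)(R+A)\big]\le KR\,\theta\Lambda e^{u^2\Lambda}.$$
The last expression is $o(R)$, so $\Pi(f)=0$. Since $\Pi$ has no atom at $1$, this proves (a).

### 4. Bursts end at $\mu=1$

We show that
$$\theta D_N-(\mu_0-1)\to0\quad\text{in }\tilde P\text{-probability}.\tag{D10}$$
Use the clock $y=\theta\sigma$ on an interval $[0,T]$, with $T$ large, and fix a small $\gamma>0$. By (D6) and Appendix A.3, $P(A>0)\to0$. Equation (A7) then gives
$$\theta\ell^2\sum_{0<\theta\sigma_t\le T}\big(R\,\mathbf 1\{A_t>0\}+B^{\rm lo}+B^{\rm hi}\big)=o_P(1).$$
By (A4), as long as the initial avalanche lasts,
$$\mu=\mu_0-y+o_P(1)\quad\text{uniformly}.\tag{D11}$$

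*The avalanche does not end late.* By stationarity and (a), the expected time in $[0,T]$ with $\mu<1-\gamma$ tends to zero. If the avalanche lasted beyond $\mu_0-1+3\gamma<T$, then (D11) would give at least $\gamma$ units of such time. This event therefore has vanishing probability.

*The avalanche does not end early.* Take $\psi$ from (D8) with $u=1+\gamma$. Stop at the first silent step, or when $\mu$ leaves $[1+2\gamma,T]$, or when $y$ exceeds $T$. With probability tending to one, $V_0\le\sqrt\ell$. Equation (D1) then keeps $V\le2\sqrt\ell$ until stopping, because $R$ is bounded.

Before stopping, the drift of $\psi$ is at most $o(\theta)\ell^2A$, by (D4) and the estimate that follows it. Its total is $o(1)$. Since $\tilde E\psi(x_0)\to0$ and $\psi(0)=1$, optional stopping shows that the probability of stopping at a silent step tends to zero.

Letting $\gamma\to0$ and $T\to\infty$ proves (D10). Hence $\theta D_N$ converges in law to the density $e^{-\beta(y+y^2/2)}/Z_\beta$. By (A8), the density of $\theta D_N$ is
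$$(1+o(1))\,\frac\beta{2\ell}\,P\Big(S>y\,\frac{N\ell}\eta\Big),$$
which proves (6).

A typical spike has a uniform position within its avalanche, and the limit of $\theta D_N$ has no mass at $0$ or $\infty$. This gives the remaining statement in (b). Part (c) follows by differentiating the limiting tail. ∎

## Appendix E: Proof of Theorem 3

### 1. The size distribution

Here $a=c=0$ and $\theta=1$. The excursion calculation follows Aldous [12]; see also Ref. [15].

For standard reflected Brownian motion, excursions of length $s$ have intensity $(2\pi s^3)^{-1/2}ds$ per unit of $L$. Their area is distributed as $s^{3/2}\mathcal B$. In (4), an excursion $\mathsf e$ that starts with the value $\mu$ has drift $\mu-v$ at age $v$. Its Girsanov factor is
$$\exp\Big(\int_0^s(\mu-v)\,d\mathsf e-\tfrac12\int_0^s(\mu-v)^2dv\Big)=\exp\Big(\int_0^s\mathsf e\,dv-\frac s2\Big(\mu-\frac s2\Big)^2-\frac{s^3}{24}\Big).$$
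By the compensation formula for excursions [24, Ch. XII], the intensity of length $s$ per unit of $L$ is therefore
$$(2\pi s^3)^{-1/2}\,\Psi(s^{3/2})\,e^{-s(\mu-s/2)^2/2-s^3/24}.$$

For continuous integrable $f\ge0$, stationarity of a primitive of $f$ gives
$$E\int_0^1f(\mu)\,dL=\kappa\,\Pi(f).$$
By Theorem 4, $\mu$ is Gaussian with mean $-\kappa$ and variance $1/(2\kappa)$. Hence
$$\Pi\big(e^{-s(\mu-s/2)^2/2}\big)=(1+s/2\kappa)^{-1/2}\,e^{-\kappa^2s/2-\kappa s^2/4}.$$

Excursion lengths thus have intensity $\kappa p_\kappa(s)$ per unit of spike time. It follows that $f_D(s)=\kappa\int_s^\infty p_\kappa$, and Theorem 1(b) gives the stated limit.

### 2. A single threshold

We use two known facts. First, $\Psi(t)\sim\frac12t^2e^{t^2/24}$ as $t\to\infty$ [15, Eq. (3.4)]. Second, $\mathcal B$ has mean $\omega=\sqrt{\pi/8}$ and is distributed as the maximum of a centered Gaussian process of variance $1/12$ [21, Sec. 3]. Jensen's inequality and Gaussian concentration then give
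$$\omega t\le\ln\Psi(t)\le\omega t+t^2/24.\tag{E1}$$

With $t=s^{3/2}$, define
$$J(\kappa,s)=s\,\partial_s\ln p_\kappa(s)=\frac32\,t\,(\ln\Psi)'(t)-\frac{t^2}8-\frac32-\frac s{2(2\kappa+s)}-\frac{\kappa s(\kappa+s)}2.$$
Then
$$\partial_\kappa J=\frac s{(2\kappa+s)^2}-\frac{s(2\kappa+s)}2,$$
which is negative when $2\kappa+s>2^{1/3}$.

In the complementary region, $J$ itself is negative. Indeed, convexity and (E1) give
$$(\ln\Psi)'(t)\le\frac{\ln\Psi(2t)-\ln\Psi(t)}t\le\omega+\frac t6.$$
For $2\kappa+s\le2^{1/3}$, it follows that
$$J\le0.95\,s^{3/2}+\frac{s^3}8-\frac32-\frac s{2^{4/3}}.$$
The right side is convex and is negative at both $s=0$ and $s=2^{1/3}$.

Consequently, if $J(\kappa,s)>0$, then $J(\hat\kappa,s)>0$ for all $0<\hat\kappa<\kappa$. The values of $\kappa$ for which $p_\kappa$ increases somewhere thus form an interval $(0,\kappa_c)$. For these values $p_\kappa$ has a peak, since it vanishes at infinity. For all other values, $p_\kappa$ is decreasing.

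To see that $\kappa_c>0$, let $\kappa\to0$ at fixed $s$. Then
$$\kappa^{-1/2}p_\kappa(s)\to\pi^{-1/2}s^{-2}\,\Psi(s^{3/2})\,e^{-s^3/24}.$$
This limit grows like $s/(2\sqrt\pi)$ for large $s$, so $p_\kappa$ is not decreasing for small $\kappa$.

To see that $\kappa_c<\infty$, use convexity and the asymptotics of $\Psi$ to get
$$(\ln\Psi)'(t)\le\ln\Psi(t+1)-\ln\Psi(t)\le t/12+K.$$
Then $J\le Ks^{3/2}-\frac32-\kappa s^2/2$, which is negative for all $s$ once $\kappa$ is large. ∎
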